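# A CLOSEST-POINT PROOF OF THE MIN-MAX IDENTITIES FOR GMRES AND ARNOLDI WITH NORMAL MATRICES

Claude

*Autonomous unpublished manuscript*

**Abstract.** The error at step $m$ of GMRES or of Arnoldi's method can be bounded by a polynomial min-max problem on the spectrum, or by a maximization problem over a simplex. Bellalij, Saad and Sadok showed that the two bounds coincide for a nonsingular complex normal matrix of order $N>m$ with distinct eigenvalues. This paper gives a short, self-contained proof of their theorem. We take a closest pair of points between an affine subspace and a polydisc, and read a weighted least squares problem off their difference. The proof uses compactness and elementary linear algebra. It involves no derivative or perturbation argument, and no separation, minimax or characterization theorem. The equivalence between the Karush-Kuhn-Tucker (KKT) conditions and the characterization of the best approximation follows as a corollary.

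**Key words.** Krylov subspaces, normal matrices, min-max problem, weighted least squares, closest points, KKT conditions.

## 1. Introduction.

This paper deals with convergence bounds for two Krylov subspace methods: GMRES for the linear system $Ax=b$, and Arnoldi's method for the eigenvalue problem $Au=\lambda u$. When $A$ is normal, the quantity to be bounded is in both cases the error of a weighted least squares problem on the spectrum, with weights given by the initial vector. One may bound it by the error of best uniform approximation, or maximize it over the weights. Bellalij, Saad and Sadok [1, Theorem 5.1] proved, for nonsingular $A$ with distinct eigenvalues, that both choices give the same number; see also [2].

Equalities of this kind go back to Greenbaum and Gurvits [6] and Joubert [7]. The underlying link between uniform and weighted least squares approximation is older. It is the basis of Lawson's algorithm [8], and it also appears in optimal design; see [3].

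The proof in [1] differentiates the objective function, writes down the KKT conditions, and matches them with the characterization theorem of Rivlin and Shapiro [12], [10, Chap. 2]. The simplest earlier proof known to us is that of Liesen and Tichý [9]. They take the optimal weights from the characterization theorem and conclude by orthogonality. The work then lies in that theorem, whose usual proof has two steps. First, if there are no suitable weights, a hyperplane separates the origin from a convex hull built on the extremal points. Second, a small perturbation in the resulting direction improves the approximation, with separate estimates at the extremal points and at the others.

Other treatments also rest on a general theorem. Yang, Zhang and Zhang [14, Theorem 2.1] use Lagrange duality under Slater's condition, and Faber, Liesen and Tichý [5] start from Singer's characterization of best approximations. One could also quote Sion's minimax theorem [13].

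The purpose of this paper is to replace these tools by one observation: *projecting a vector onto a polydisc multiplies each coordinate by a number in $[0,1]$.* The orthogonality relation at a closest pair between an affine subspace and a polydisc is therefore already a system of weighted normal equations. This takes the place of both steps described above.

Closest pairs are a classical device [4], familiar from the proof of the separation theorem. The squared distance to a polydisc is a quadratic penalty, of the kind used by Pınar and Elhedhli [11] to compute real $\ell_\infty$ solutions. Our contribution is only the resulting proof, which we have not met in the literature.

**1.1. Overview.** Section 2 puts the two methods in a common form. Section 3 contains the closest-point argument and applies it to both methods. Section 4 states the main result and deduces the equivalence of the optimality conditions. Section 5 concludes.

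**1.2. Preliminaries and notations.** As in [1], $A=U\,\mathrm{diag}(\lambda_1,\dots,\lambda_N)\,U^H\in\mathbb C^{N\times N}$, where $U=[u_1,\dots,u_N]$ is unitary and the $\lambda_j$ are distinct and nonzero. We fix $1\le m<N$. Let $\mathbb P_m$ be the space of complex polynomials of degree at most $m$, and let $\mathbb P_m^{(0)}=\{p\in\mathbb P_m:p(0)=1\}$. The function $\psi$ equals $1$ at $\lambda_1$ and $0$ at the other eigenvalues.

We write $e_j$ for the $j$th coordinate vector of the appropriate size. The $N\times k$ matrix $V_k$ has rows $(1,\lambda_j,\dots,\lambda_j^{k-1})$, and $W_{m+1}=[e_1,V_m]$. The set of weights is the simplex

$$T=\Big\{\beta\in\mathbb R^N:\ \beta_j\ge0,\ \sum_{j=1}^N\beta_j=1\Big\}.$$

For $w\in\mathbb R^N$ let $D_w=\mathrm{diag}(w_1,\dots,w_N)$. For $y\in\mathbb C^N$ and $\beta\in T$ put

$$\|y\|_\infty=\max_j|y_j|,\qquad \|y\|_\beta^2=y^HD_\beta\,y=\sum_{j=1}^N\beta_j|y_j|^2 .$$

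The norm $\|\cdot\|$, distances and orthogonality are Euclidean.

## 2. Outline of the convergence analysis for the GMRES and Arnoldi methods.

**2.1. Review.** Write the initial residual $r^{(0)}$ of GMRES, or the initial vector of Arnoldi's method, as $U\alpha\neq0$, and set $\beta_j=|\alpha_j|^2/\|\alpha\|^2$. Let $r^{(m)}$ be the $m$th GMRES residual and $\mathcal P_m$ the orthogonal projector onto the $m$th Krylov subspace. Since $U$ is unitary,

$$\frac{\|r^{(m)}\|^2}{\|r^{(0)}\|^2}=\min_{p\in\mathbb P_m^{(0)}}\sum_j\beta_j|p(\lambda_j)|^2,\qquad
\frac{\|(I-\mathcal P_m)\alpha_1u_1\|^2}{\|\alpha\|^2}=\min_{q\in\mathbb P_{m-1}}\sum_j\beta_j|\psi(\lambda_j)-q(\lambda_j)|^2 .$$

**2.2. Analysis based on approximation theory.** Let $M=V_{m+1}$ for GMRES and $M=W_{m+1}$ for Arnoldi's method. Split off the first column of $M$ and set

$$M=[f,\Phi],\qquad E=\operatorname{range}\Phi,\qquad R=f+E. \tag{2.1}$$

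For GMRES, $R$ consists of the vectors $(p(\lambda_j))_j$ with $p\in\mathbb P_m^{(0)}$. For Arnoldi's method, it consists of the vectors $(\psi(\lambda_j)-q(\lambda_j))_j$ with $q\in\mathbb P_{m-1}$. Both min-max problems thus read $\min_{y\in R}\|y\|_\infty$.

In both cases any $m$ rows of $\Phi$ are independent, since they form a Vandermonde matrix up to nonzero row factors. Also $M$ has full column rank. Indeed, the determinant of its first $m+1$ rows is the Vandermonde determinant of $\lambda_1,\dots,\lambda_{m+1}$ for GMRES, and of $\lambda_2,\dots,\lambda_{m+1}$ for Arnoldi's method.

**2.3. Analysis based on optimization theory.** Let $Z(\beta)=M^HD_\beta M$, and let $T_0$ be the set of $\beta\in T$ for which this positive semidefinite matrix is nonsingular. The set $T_0$ contains every $\beta\in T$ with positive entries. The function to be maximized is

$$F(\beta)=\frac1{e_1^T\,Z(\beta)^{-1}e_1}>0,\qquad\beta\in T_0 .$$

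We denote it by $F_m^{(V)}$ or $F_m^{(W)}$ according to the choice of $M$. (The definition of $F_m^{(W)}$ in [1, §3.3] omits the reciprocal. This is a misprint, as the identity displayed just before it shows.)

## 3. Best approximation and weighted least squares.

**3.1. General context.** In this subsection $E$ is any subspace of $\mathbb C^N$, $f$ is any vector, and $R=f+E$. For $\beta\in T$ define

$$G(\beta)=\inf_{y\in R}\|y\|_\beta^2 .$$

If $y\in R$ and $D_\beta y\perp E$, then $\|y+h\|_\beta^2=\|y\|_\beta^2+\|h\|_\beta^2$ for all $h\in E$. Hence

$$y\in R,\quad D_\beta\,y\perp E\quad\Longrightarrow\quad G(\beta)=\|y\|_\beta^2 . \tag{3.1}$$

**THEOREM 3.1.** *For every affine subspace $R=f+E$ of $\mathbb C^N$,*

$$\max_{\beta\in T}G(\beta)=\min_{y\in R}\|y\|_\infty^2 ,$$

*and both extrema are attained.*

*Proof.* As an infimum of continuous functions, $G$ is upper semicontinuous, so it attains a maximum $\delta$ on the compact set $T$. Since $\|y\|_\beta\le\|y\|_\infty$, we have $\delta\le\|y\|_\infty^2$ for all $y\in R$. It remains to show that $R$ meets the polydisc $B=\{s\in\mathbb C^N:\|s\|_\infty\le\sqrt\delta\}$.

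As $R$ is closed and $B$ is compact, we can choose $y\in R$ and $s\in B$ with $\|y-s\|$ minimal. Then $y$ is the point of $R$ closest to $s$, so $y-s\perp E$. Likewise $s_j$ is the point of the disc $|z|\le\sqrt\delta$ closest to $y_j$, so

$$y-s=D_w\,y,\qquad w_j=\begin{cases}0&\text{if }|y_j|\le\sqrt\delta,\\[2pt] 1-\sqrt\delta/|y_j|&\text{if }|y_j|>\sqrt\delta.\end{cases} \tag{3.2}$$

Suppose $y\notin B$. Then $\beta=w/\sum_jw_j$ belongs to $T$, satisfies $D_\beta y\perp E$, and is supported where $|y_j|^2>\delta$. By (3.1),

$$G(\beta)=\sum_j\beta_j|y_j|^2>\delta,$$

which contradicts the definition of $\delta$. Hence $y\in B$. □

**3.2. Application to the GMRES and Arnoldi problems.** We return to the setting (2.1). The next lemma is the standard formula for a least squares error, together with the singular case.

**LEMMA 3.2.** *For both methods, $G=F$ on $T_0$ and $G=0$ on $T\setminus T_0$.*

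*Proof.* For $\beta\in T_0$ let

$$t=Z(\beta)^{-1}e_1,\qquad y(\beta)=Mt/t_1\in R, \tag{3.3}$$

where $t_1=1/F(\beta)>0$. Then $M^HD_\beta\,y(\beta)=e_1/t_1$. The last $m$ of these equations say that $D_\beta\,y(\beta)\perp E$. By (3.1), $G(\beta)=(t/t_1)^He_1/t_1=F(\beta)$.

For $\beta\notin T_0$ there is an $x\ne0$ with $\|Mx\|_\beta=0$. If $x_1\ne0$, then $Mx/x_1\in R$, so $G(\beta)=0$. If $x_1=0$, the rows of $\Phi$ indexed by the support of $\beta$ have a nonzero null vector. There are thus fewer than $m$ of them, and they are independent. So some $h\in E$ agrees with $f$ on that support, and $G(\beta)=\|f-h\|_\beta^2=0$. □

## 4. Main result and equivalence.

**4.1. Main result.** The following is Theorem 5.1 of [1]. The hypotheses $\|r^{(m)}\|\ne0$ and $\|(I-\mathcal P_k)u_1\|\ne0$ made there are not needed.

**THEOREM 4.1.** *Let $A\in\mathbb C^{N\times N}$ be normal and nonsingular with distinct eigenvalues, and let $1\le m<N$.*

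1. *GMRES case:*
$$\Big(\min_{p\in\mathbb P_m^{(0)}}\ \max_{1\le j\le N}|p(\lambda_j)|\Big)^2=\max_\beta F_m^{(V)}(\beta).$$

2. *Arnoldi case:*
$$\Big(\min_{q\in\mathbb P_{m-1}}\ \max_{1\le j\le N}|\psi(\lambda_j)-q(\lambda_j)|\Big)^2=\max_\beta F_m^{(W)}(\beta).$$

*Each maximum is taken over the points of $T$ where the function is defined, and is attained.*

*Proof.* In both cases the left-hand side is $\min_{y\in R}\|y\|_\infty^2$, which equals $\max_TG$ by Theorem 3.1. By Lemma 3.2, $G=F>0$ on the nonempty set $T_0$ and $G=0$ elsewhere. Hence $\max_TG=\max_{T_0}F$. □

**4.2. Karush-Kuhn-Tucker (KKT) optimality conditions.** The proof of the main result is complete. We now recover from it the equivalence of optimality conditions found in [1]. The KKT conditions at $\beta\in T_0$ require real numbers $\nu,\mu_1,\dots,\mu_N$ such that

$$\frac{\partial F}{\partial\beta_j}(\beta)=\nu-\mu_j,\qquad\mu_j\ge0,\qquad\mu_j\beta_j=0,\qquad j=1,\dots,N. \tag{4.1}$$

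**COROLLARY 4.2.** *Under the assumptions of Theorem 4.1, and for either method, the following are equivalent for $\beta\in T$ and $y\in R$.*

(a) *$\beta\in T_0$ maximizes $F$, and $y$ minimizes $\|\cdot\|_\infty$ on $R$.*

(b) *$D_\beta\,y\perp E$, and $|y_j|=\|y\|_\infty$ whenever $\beta_j>0$.*

(c) *$\beta\in T_0$ satisfies the KKT conditions, and $y$ is the vector $y(\beta)$ of (3.3).*

*Proof.* Condition (b) gives $G(\beta)=\|y\|_\infty^2$, which is positive because $M$ has full column rank. So each of the three conditions implies $\beta\in T_0$, which we now assume. By Theorem 4.1, (a) holds if and only if both inequalities in

$$F(\beta)\le\|y\|_\beta^2\le\|y\|_\infty^2$$

are equalities.

We have $\|y\|_\beta^2=F(\beta)+\|y-y(\beta)\|_\beta^2$, and $\|\cdot\|_\beta$ is a norm on the range of $M$. So the first is an equality exactly when $y=y(\beta)$. By (3.1) and the proof of Lemma 3.2, this holds exactly when $D_\beta y\perp E$. The second is an equality exactly when $|y_j|=\|y\|_\infty$ on the support of $\beta$. This proves that (a) and (b) are equivalent.

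Finally, differentiating $Z(\beta)^{-1}$ gives $\partial t_1/\partial\beta_j=-|e_j^TMt|^2$, so that $\partial F/\partial\beta_j=|y_j(\beta)|^2$. Thus (4.1) says that $|y_j(\beta)|^2\le\nu$ for all $j$, with equality whenever $\beta_j>0$. Hence (b) and (c) are equivalent. □

Condition (b) is the condition of Rivlin and Shapiro, without their bound on the number of nonzero weights. Since $F$ has a maximizer, a vector $y\in R$ is optimal if and only if (b) holds for some $\beta\in T$.

## 5. Concluding remarks.

Both min-max identities come from the relation $y-s=D_wy$ in (3.2). If the polydisc of radius $\sqrt\delta$ missed $R$, this relation would give explicit weights whose least squares error exceeds the maximum $\delta$. The characterization of the best approximation, which [1] and [9] take as an input, is obtained here as a consequence for the two problems considered.

The eigenvalues were assumed distinct and nonzero only in order to express $G$ through $Z(\beta)^{-1}$. Theorem 3.1 needs no such assumption. For any complex normal $A$, any function $g$ on its spectrum and any complex linear space $\mathcal L$ of such functions, unitary diagonalization turns it into

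$$\max_{v\in\mathbb C^N,\ \|v\|=1}\ \min_{p\in\mathcal L}\|g(A)v-p(A)v\|=\min_{p\in\mathcal L}\|g(A)-p(A)\|,$$

which is the complex case of [9, Theorem 1.1].
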